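# An elementary proof of the risk bound for wavelet thresholding with locally stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Von Sachs and MacGibbon showed that wavelet thresholding recovers a trend of Besov smoothness $m$ from locally stationary, non-Gaussian data with $L_2$-risk $O(T^{-2m/(2m+1)})$. They also showed that thresholds down to the Gaussian universal value lose only a logarithmic factor. Their proof transfers Gaussian minimax theory by means of a Cramér-type large deviation theorem. We give a short direct proof. The recursion between moments and cumulants shows that a standardized coefficient error $Z$ satisfies $EZ^s\le s\,EZ^{s-2}$ for even $s$ of up to logarithmic size. This yields a risk bound for a single coefficient, and both rates follow by summation. No normal approximation, concentration inequality or Gaussian risk bound is used. Soft and hard rules are treated together, and the thresholds may depend on the data.

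KEYWORDS: cumulants, local stationarity, minimax rate, moment recursion, wavelet thresholding.

## 1 Introduction

The risk theory of wavelet thresholding was developed for Gaussian white noise by Donoho and Johnstone (1994, 1998) and Donoho, Johnstone, Kerkyacharian and Picard (1995). Johnstone and Silverman (1997) allowed stationary Gaussian errors, while Neumann and von Sachs (1995) and Neumann (1996) treated dependent non-Gaussian data by cumulant methods. Von Sachs and MacGibbon (1997), henceforth [SM], extended the theory to the locally stationary errors of Dahlhaus (1997). Their main result, Theorem 2.3 of [SM], is the subject of this note.

The proof in [SM] has four stages. First the bias, variance and cumulants of the empirical coefficients are evaluated. Next a lemma of Rudzkis, Saulis and Statulevičius (1978) shows that the tails of the coefficients are asymptotically equal to Gaussian tails. Then the argument of Neumann (1996) turns this into an equivalence of risks. Finally the Gaussian minimax theorems are applied. The second stage alone takes some twenty pages in the account of Döring, Jansen and Schubert (2022, Sections 7 and 8).

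More direct arguments exist for related problems. Delyon and Juditsky (1996), Kerkyacharian and Picard (2000) and Neumann and Leucht (2025) distinguish whether or not the noise in a coefficient exceeds half the threshold. The last paper is the closest to ours in method: it estimates a trend of bounded variation under low-order cumulant conditions, using thresholds much larger than the Gaussian ones. These arguments do not reach the smallest threshold allowed in [SM], which is $\sqrt{2\log N}$ standard deviations for $N$ coefficients. Even Gaussian noise exceeds half of that value with probability about $N^{-1/4}$, and this is too often.

We therefore make the same case distinction at a fraction of the threshold close to one. It then suffices to bound a single moment of the noise, provided that the bound has the Gaussian constant. Such a bound follows in a few lines from the recursion between moments and cumulants (Lemma 2.3). The bias needs no separate risk analysis, because it enters as the first cumulant. Local stationarity serves only to bound the variance from below, and one summation by parts does this. Beyond textbook facts, we quote only the standard properties of wavelet bases on an interval.

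Several ingredients are borrowed. Besides the case distinction, we take the level-dependent thresholds of Theorem 2.5(i) from Delyon and Juditsky (1996). Proposition 2.4 has the form of the oracle inequality of Donoho and Johnstone (1994), and its summation over a Besov ball is standard. Applying Markov's inequality to moments controlled by cumulants goes back to Bentkus and Rudzkis (1980), who work with truncated exponential series; see Döring et al. (2022, Section 5). Eichelsbacher and Knichel (2019) compare such moments with Gaussian ones through the Leonov–Shiryaev formula. Lemma 2.3 replaces these expansions by an induction on even moments, of a kind familiar from Stein's method (Chatterjee (2007)).

Section 2 describes the model and proves the theorem. Section 3 comments on two conventions in its statement. The Appendix proves the lemma on the empirical coefficients.

## 2 Thresholding under locally stationary errors

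### 2.1 The model

We observe
$$X_{t,T}=\mu(t/T)+\varepsilon_{t,T},\qquad t=1,\dots,T,$$
where the errors have mean zero and satisfy the following definition of Dahlhaus (1997).

**Definition 2.1** *The array $\{\varepsilon_{t,T}\}$ is locally stationary if*
$$\varepsilon_{t,T}=(2\pi)^{-1/2}\int_{-\pi}^{\pi}A^o_{t,T}(\omega)e^{i\omega t}\,d\xi(\omega),\qquad \sup_{t,\omega}|A^o_{t,T}(\omega)-A(t/T,\omega)|\le K/T. \tag{1}$$
*Here $\xi$ has mean zero and orthonormal increments, $K$ is a constant, and $A(u,\omega)$ is continuous and $2\pi$-periodic in $\omega$, with $A(u,-\omega)=\overline{A(u,\omega)}$.*

For a function $g$ on $[0,1]$ put $\|g\|_V=\sup|g|+TV(g)$, where $TV$ denotes total variation. Note that $\|fg\|_V\le\|f\|_V\|g\|_V$.

The trend $\mu$ ranges over a ball $\mathcal F$ in the Besov space $B^m_{p,q}$, with $m,p,q\ge1$. As in [SM], trends are required to have bounded variation, which we understand uniformly:
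$$\sup_{\mu\in\mathcal F}\|\mu\|_V<\infty. \tag{2}$$
Section 3.2 shows that (2) can be dropped unless $m=p=1$. We write
$$a=\frac{2m}{2m+1}\in[2/3,1).$$
Throughout, $T$ is sufficiently large. The letter $C$ denotes constants that depend only on the wavelet basis, the ball, and the constants in the assumptions.

### 2.2 The threshold estimator

Let $\{\phi_{j_0k}\}\cup\{\psi_{jk}:j\ge j_0,\ 0\le k<2^j\}$ be an orthonormal wavelet basis of $L_2[0,1]$ as in Cohen, Daubechies and Vial (1993). We assume:

**(A1)** The generating functions are compactly supported, and their order of differentiability and the number of vanishing moments of $\psi$ exceed $m$.

Let $\alpha_k$ and $\beta_{jk}$ be the coefficients of $\mu$. We use two standard facts. First, all basis functions are rescaled translates of finitely many compactly supported $C^1$ functions, so that
$$\|\phi_{j_0k}\|_V\le C,\qquad \|\psi_{jk}\|_V\le C2^{j/2}. \tag{3}$$
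Second, the wavelet description of Besov spaces (Cohen et al. (1993), Donoho et al. (1995)) gives $|\alpha_k|\le C$ and $\|(\beta_{jk})_k\|_{\ell_p}\le C2^{-j(m+1/2-1/p)}$ on $\mathcal F$. By Hölder's inequality,
$$\sum_k|\beta_{jk}|\le C2^{-j(m-1/2)}. \tag{4}$$
This one bound serves for all $p$ and $q$.

The empirical coefficients are
$$\widehat\alpha_k=T^{-1}\sum_tX_{t,T}\,\phi_{j_0k}(t/T),\qquad \widehat\beta_{jk}=T^{-1}\sum_tX_{t,T}\,\psi_{jk}(t/T),$$
and we put $\sigma_{jk}^2=\operatorname{var}\widehat\beta_{jk}$. For fixed $C_0>0$ and $0<\delta<1$ let
$$\mathcal J_T=\{(j,k):2^j\le C_0T^{1-\delta}\},\qquad N=\#\mathcal J_T\asymp T^{1-\delta}.$$
As in equation (19) of [SM], $\delta$ is taken small enough that
$$\sup_{\mu\in\mathcal F}\sum_{(j,k)\notin\mathcal J_T}\beta_{jk}^2=O(T^{-a}). \tag{5}$$
Every $\delta\le1/3$ qualifies. Indeed, by (4) the sum is $O(T^{-(1-\delta)(2m-1)})$, and $\frac23(2m-1)\ge a$ for $m\ge1$.

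Let $\delta^{(\cdot)}(y,\lambda)$ denote either the hard rule $y\,\mathrm I(|y|\ge\lambda)$ or the soft rule $\operatorname{sgn}(y)(|y|-\lambda)_+$. Both vanish for $|y|<\lambda$, and both differ from $y$ by at most $\lambda$. The estimator is
$$\widehat\mu=\sum_k\widehat\alpha_k\phi_{j_0k}+\sum_{(j,k)\in\mathcal J_T}\delta^{(\cdot)}(\widehat\beta_{jk},\lambda_{jk})\,\psi_{jk}. \tag{6}$$
Coefficients outside $\mathcal J_T$ are thus set to zero. This is the estimator analysed in equations (18) and (19) of [SM], although the displays (20) and (21) there sum over all $j<\log_2T$. Section 3.1 shows that the theorem has to be read in this way.

### 2.3 Moments of the empirical wavelet coefficients

The assumptions on the errors are those of [SM].

**(A2)** For some $\gamma\ge0$, all $r\ge2$ and all $T$,
$$\sup_{t_1}\sum_{t_2,\dots,t_r}|\operatorname{cum}(\varepsilon_{t_1,T},\dots,\varepsilon_{t_r,T})|\le C^r(r!)^{1+\gamma}.$$

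**(A3)** $A$ is bounded, and $\inf_{u,\omega}|A(u,\omega)|\ge\kappa>0$.

**(A4)** The Fourier coefficients $\widehat A(u,s)=(2\pi)^{-1}\int A(u,\omega)e^{i\omega s}d\omega$ satisfy $\sum_s|s|\,\|\widehat A(\cdot,s)\|_V<\infty$.

Put $Z_{jk}=(\widehat\beta_{jk}-\beta_{jk})/\sigma_{jk}$. This variable has variance one but need not be centred. The following lemma, proved in the Appendix, says that all its other cumulants are small.

**Lemma 2.2** *Under (A1)–(A4), uniformly in $\mu\in\mathcal F$ and $(j,k)\in\mathcal J_T$:*

*(i) $C^{-1}\le T\sigma_{jk}^2\le C$. Also $E(\widehat\alpha_k-\alpha_k)^2\le C/T$ for each scaling coefficient.*

*(ii) $|\operatorname{cum}_r(Z_{jk})|\le(Cr^{1+\gamma}T^{-\delta/6})^r$ for all $r\ge1$ with $r\ne2$.*

The next lemma takes the place of the large deviation theory.

**Lemma 2.3** *Let $n\ge1$ be an integer, and let $Z$ have variance one and $EZ^{2n}<\infty$. If its cumulants satisfy $|c_r|\le(4n)^{-r}$ for $1\le r\le2n$, $r\ne2$, then $EZ^{2n}\le2^nn!$.*

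**Proof.** Write $M_s=EZ^s$, and let $\chi$ be the characteristic function of $Z$. Leibniz's rule, applied to $\chi'=(\log\chi)'\chi$ at zero, gives the classical recursion
$$M_s=\sum_{r=1}^s\binom{s-1}{r-1}c_rM_{s-r}.$$
Let $s$ be even with $2\le s\le2n$. The term $r=2$ equals $(s-1)M_{s-2}$. Every other coefficient $\binom{s-1}{r-1}c_r$ has modulus at most $s^{r-1}(2s)^{-r}=2^{-r}/s$. By Jensen's inequality, $M_s\ge M_2^{s/2}\ge1$ and $|M_{s-r}|\le M_s^{(s-r)/s}\le M_s$. Hence
$$M_s\le(s-1)M_{s-2}+M_s/s,\qquad\text{that is,}\qquad M_s\le sM_{s-2}.$$
Iterating down to $M_0=1$ proves the claim. ∎

For $n\le3\log T$ and $r\le2n$ we have $Cr^{1+\gamma}T^{-\delta/6}\le1/(4n)$ once $T$ is large. The two lemmas therefore give
$$EZ_{jk}^{2n}\le2^nn!\qquad\text{for }(j,k)\in\mathcal J_T,\quad 1\le n\le3\log T. \tag{7}$$

### 2.4 Upper bound on the risk

We first treat a single coefficient.

**Proposition 2.4** *Assume (A1)–(A4). Let $(j,k)\in\mathcal J_T$, let $n$ be an integer with $1\le n\le3\log T$, and let $\Lambda$ be non-random. For every possibly random $\lambda$ with $\sigma_{jk}\sqrt{2n}\le\lambda\le\Lambda$,*
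$$E\big(\delta^{(\cdot)}(\widehat\beta_{jk},\lambda)-\beta_{jk}\big)^2\le C\big\{(\beta_{jk}^2\wedge\Lambda^2)+T^{-1}e^{-an}\big\}. \tag{8}$$

**Proof.** Since $a<1$, we can fix $\theta\in[1/2,1)$ with $e\theta^2>e^a$. Drop the indices and put $D=|\delta^{(\cdot)}(\widehat\beta,\lambda)-\beta|$. We always have $D\le\sigma|Z|+\lambda$. There are three cases.

- If $\sigma|Z|\ge\theta\lambda$, then $D\le3\sigma|Z|$ and $Z^2\ge2n\theta^2$.
- If $\sigma|Z|<\theta\lambda$ and $|\beta|\le(1-\theta)\lambda$, then $|\widehat\beta|<\lambda$, so $D=|\beta|=|\beta|\wedge\lambda$.
- If $\sigma|Z|<\theta\lambda$ and $|\beta|>(1-\theta)\lambda$, then $D\le2\lambda\le2(|\beta|\wedge\lambda)/(1-\theta)$.

In every case,
$$D^2\le\frac{4}{(1-\theta)^2}(\beta^2\wedge\Lambda^2)+9\sigma^2\,\frac{Z^{2n}}{(2n\theta^2)^{n-1}},$$
and the right side does not involve $\lambda$. By (7) and $n!\le e\sqrt n\,(n/e)^n$, the last fraction has expectation at most
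$$2n\theta^2\,\frac{n!}{(n\theta^2)^n}\le2e\,n^{3/2}(e\theta^2)^{-n}\le Ce^{-an}.$$
Finally $\sigma^2\le C/T$ by Lemma 2.2(i). ∎

The two parts of Theorem 2.3 of [SM] now correspond to two choices of $n$. Put
$$j_*=\frac{\log_2T}{2m+1},\qquad n_j=\max\{1,\lceil2(j-j_*)\rceil\}.$$

**Theorem 2.5** *Let $\mathcal F$ be a ball in $B^m_{p,q}$, $m,p,q\ge1$, and assume (A1)–(A4), (2) and (5). Let $\widehat\mu$ be the soft or hard threshold estimator (6).*

*(i) For the non-random thresholds $\lambda_{jk}=\sigma_{jk}\sqrt{2n_j}$, and hence for an optimal choice of non-random thresholds,*
$$\sup_{\mu\in\mathcal F}E\|\widehat\mu-\mu\|_{L_2}^2=O\big(T^{-2m/(2m+1)}\big).$$

*(ii) For any constant $C_1>0$ and any possibly random thresholds with $\sigma_{jk}\sqrt{2\log(\#\mathcal J_T)}\le\lambda_{jk}\le C_1\sqrt{(\log T)/T}$,*
$$\sup_{\mu\in\mathcal F}E\|\widehat\mu-\mu\|_{L_2}^2=O\big(((\log T)/T)^{2m/(2m+1)}\big).$$

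**Proof.** By Parseval's identity, Lemma 2.2(i) and (5), the risk equals $O(T^{-a})$ plus the sum over $\mathcal J_T$ of the left sides of (8).

For $\Lambda>0$ define the real number $j_\Lambda$ by $2^{-j_\Lambda(m+1/2)}=\Lambda$. From $\beta^2\wedge\Lambda^2\le\Lambda|\beta|$ and (4),
$$\sum_k(\beta_{jk}^2\wedge\Lambda^2)\le C\min\{2^j\Lambda^2,\ 2^{-j(m-1/2)}\Lambda\}\le C\Lambda^{2a}\,2^{-|j-j_\Lambda|/2}. \tag{9}$$
The second step holds because both entries of the minimum equal $\Lambda^{2a}$ at $j=j_\Lambda$, and $m-1/2\ge1/2$.

(i) Apply (8) with $n=n_j\le2\log_2T\le3\log T$. Since $\lambda_{jk}^2\le Cn_j/T$, the first term in (8) is at most $Cn_j(\beta_{jk}^2\wedge T^{-1})$. Now use (9) with $\Lambda=T^{-1/2}$, for which $j_\Lambda=j_*$. As $2^{j_*}/T=T^{-a}$ and $an_j\ge(j-j_*)_+$, level $j$ contributes at most
$$CT^{-a}\big\{n_j2^{-|j-j_*|/2}+2^{j-j_*}e^{-(j-j_*)_+}\big\}.$$
The expression in braces decays geometrically in $|j-j_*|$, so its sum over $j$ is bounded.

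(ii) Apply (8) and (9) with $n=\lfloor\log N\rfloor$ and $\Lambda=C_1\sqrt{(\log T)/T}$. Since $N\le T$, the sum over $\mathcal J_T$ is at most
$$C\big(\Lambda^{2a}+T^{-1}N^{1-a}\big)=O\big(((\log T)/T)^a\big).\qquad∎$$

## 3 Further comments

### 3.1 The finest scales

Suppose that the sum in (6) is extended to all $j<J=\log_2T$. Part (i) is unaffected, because an optimal choice may put $\lambda_{jk}=\infty$ outside $\mathcal J_T$. Part (ii) becomes false if thresholds of at most $\Lambda=C_1\sqrt{(\log T)/T}$ are used on the additional levels.

To see this, take $\mu=0$ and independent Laplace errors of variance one. Then (A2)–(A4) hold with $\gamma=0$ and $A^o_{t,T}=A=1$. Fix integers $d\ge1$ and $l$ such that $b=2^{-d/2}\psi(l2^{-d})\ne0$, and let $j=J-d$. For each of the $2^{-d}T-O(1)$ interior wavelets on this level, $\sqrt T\,\widehat\beta_{jk}$ is $b$ times one error plus an independent symmetric variable. Hence
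$$P(\widehat\beta_{jk}\ge2\Lambda)\ge\tfrac14\exp\big(-2\sqrt2\,C_1|b|^{-1}\sqrt{\log T}\big)=T^{-o(1)}.$$
On this event either rule returns at least $\Lambda$. The risk is therefore at least $T\Lambda^2\,T^{-o(1)}=T^{-o(1)}$, which excludes every polynomial rate.

### 3.2 The bounded variation condition

Condition (2) is used only for the bias in Lemma 2.2. Suppose that $(m,p)\ne(1,1)$. Then $m>1/p$, and we may take the continuous version of each $\mu$ in the ball.

Split the wavelet series as $\mu=\mu_1+\mu_2$ after level $J'=\lceil(\log_2T)/(m-1/p)\rceil$. By (3) and (4), $\|\mu_1\|_V\le C\log T$. On each level only boundedly many wavelets overlap at any point, so
$$\sup|\mu_2|\le C\sum_{j>J'}2^{-j(m-1/p)}\le C/T.$$
The bias bound $Ch$ in (10) below thus becomes $Ch\log T$. The proof needs only $Ch^{1/3}$, so Theorem 2.5 holds on the whole ball without (2).

### 3.3 Conclusion

Both rates follow from the moment bound (7), with the full range of thresholds allowed in [SM]. The route of [SM] also yields, as an intermediate step, that the risk over $\mathcal J_T$ is asymptotically equal to the risk in a Gaussian model; compare Averkamp and Houdré (2005) for independent errors. Our argument does not give that equivalence, and it shows that the theorem does not depend on it.

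## 4 Appendix

**Proof of Lemma 2.2.** Put $h=T^{-\delta/2}$, $w=T^{-1/2}\psi_{jk}$ and $w_t=w(t/T)$. By (3), $\|w\|_V\le Ch$ on $\mathcal J_T$. Let
$$S=\sum_tw_t\varepsilon_{t,T}=\sqrt T\,(\widehat\beta_{jk}-E\widehat\beta_{jk}).$$

*Bias.* Every $g$ of bounded variation satisfies $|\sum_tg(t/T)-T\int_0^1g|\le\|g\|_V$. Taking $g=w^2$ and $g=\mu w$ gives
$$\Big|\sum_tw_t^2-1\Big|\le Ch^2,\qquad \sqrt T\,|E\widehat\beta_{jk}-\beta_{jk}|\le Ch. \tag{10}$$

*Cumulants.* Let $r\ge2$. Expand $\operatorname{cum}_r(S)$ by multilinearity and use $|w_{t_1}\cdots w_{t_r}|\le r^{-1}\sum_i|w_{t_i}|^r$. Joint cumulants are symmetric, so (A2) and (10) give
$$|\operatorname{cum}_r(S)|\le C^r(r!)^{1+\gamma}\sum_t|w_t|^r\le C^r(r!)^{1+\gamma}h^{r-2}. \tag{11}$$
The case $r=2$ is $T\sigma_{jk}^2\le C$. Both (10) and (11) also hold with $\phi_{j_0k}$ in place of $\psi_{jk}$, whence $E(\widehat\alpha_k-\alpha_k)^2\le C/T$.

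*Lower bound on the variance.* Let $\|\cdot\|$ be the norm of $L_2([-\pi,\pi],d\omega/2\pi)$, and put
$$F(\omega)=\sum_tw_tA^o_{t,T}(\omega)e^{i\omega t},\qquad G(\omega)=\sum_tw_tA(t/T,0)e^{i\omega t}.$$
By (1), $\sqrt T\sigma_{jk}=\|F\|$. By Parseval's identity, (A3) and (10), $\|G\|^2\ge\kappa^2(1-Ch^2)$.

To compare $F$ with $G$, let $g_\omega(u)=w(u)\{A(u,\omega)-A(u,0)\}$. The difference in braces equals $\sum_s\widehat A(u,s)(e^{-i\omega s}-1)$, and $|e^{-i\omega s}-1|\le|s|\,|1-e^{i\omega}|$. So (A4) gives $\|g_\omega\|_V\le Ch|1-e^{i\omega}|$. For $\omega\ne0$, (1) and summation by parts now yield
$$|F(\omega)-G(\omega)|\le K\max_t|w_t|+\Big|\sum_tg_\omega(t/T)e^{i\omega t}\Big|\le Ch+\frac{2\|g_\omega\|_V}{|1-e^{i\omega}|}\le Ch.$$
Hence $\sqrt T\sigma_{jk}\ge\|G\|-Ch\ge\kappa/2$ for large $T$, which completes (i).

Dividing the bias in (10) by $\sqrt T\sigma_{jk}$, and (11) by its $r$-th power, we obtain
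$$|\operatorname{cum}_1(Z_{jk})|\le Ch\le Ch^{1/3},\qquad |\operatorname{cum}_r(Z_{jk})|\le C^r(r!)^{1+\gamma}h^{r-2}.$$
Part (ii) follows, since $r!\le r^r$, and $r-2\ge r/3$ for $r\ge3$. ∎
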